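# When Conditional Constraint Splittings Split the Solutions for c-Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The c-representations of a consistent conditional belief base are given by the solutions of a constraint system. A cover of the base by subbases is a solution splitting if this system can be replaced by the systems of the subbases. Spiegel, Beierle, Kern-Isberner and Hahn proved that a binary fully localized constraint splitting is a solution splitting if the constraints are simplified by the first two of six standard rules, and that this can fail with all six. We settle the question for all six rules and any number of subbases: the implication holds for the first five, and for the sixth we give a necessary and sufficient condition. The proof rests on a criterion in terms of signed dependencies, which characterizes the covers that split every base conforming to a given signed graph. This criterion can certify subbases of size two where every fully localized splitting contains the whole base. We also show that the implication holds for all solution-preserving reductions that only shrink verification sets, whereas deciding it becomes coNP-complete once a single verification set of arbitrary size may be deleted. Finally, for bases whose solutions have no zero entry, the disjoint solution splittings are exactly the product decompositions of the solution set, so there is a unique finest one.

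## 1. Introduction

Conditionals $(B|A)$ express defeasible rules, and c-representations [5, 6] give a ranking semantics to finite sets of them. A c-representation assigns an impact to each conditional, and the permitted impact vectors are the solutions of a constraint satisfaction problem. Setting up this problem refers to all possible worlds. It is therefore valuable to know when it can be set up and solved on small subbases.

Constraint splittings and c-solution splittings [1, 13] address this question for disjoint subbases, and safe covers [11] allow overlaps. Spiegel, Beierle, Kern-Isberner and Hahn [10] introduced conditional versions of the first two notions. A fully localized conditional constraint splitting divides the global system after it has been built and simplified. A safe conditional c-solution splitting, called a *solution splitting* below, allows each subbase to generate its own system.

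The central result of [10, Section 6] connects the two notions. If the simplification uses the rules R1 and R2, or no rule, then every fully localized splitting into two subbases is a solution splitting. For the full rule set R1–R6, the authors give a counterexample caused by R6. Their results leave open what happens for R3–R5, which splittings remain valid under R6, and how other reductions behave.

For consistent belief bases and any number of subbases, we prove the following.

- A cover is a solution splitting of every base conforming to a signed dependency graph if and only if it meets two closure conditions (Theorem 6). The criterion can yield subbases of size two where no reduction yields a useful constraint splitting (Proposition 8).
- We characterize the fully localized splittings with respect to R1–R6 that are solution splittings. With respect to R1–R5, all of them are (Theorem 9, Corollary 10).
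- The implication also holds for every solution-preserving reduction that only shrinks verification sets (Theorem 11). If one verification set of arbitrary size may be deleted, deciding it from the constraint system is coNP-complete (Theorem 13).
- If no solution has a zero entry, there is a unique finest disjoint solution splitting, and one reduction captures all disjoint solution splittings exactly (Theorem 15). Neither the hypothesis nor disjointness can be dropped.

Sections 2 and 3 provide the background. Section 4 develops signed dependencies, Section 5 treats conditional constraint splittings, and Section 6 treats disjoint splittings. Section 7 discusses related work, and Section 8 concludes.

## 2. Formal Basics

Let $\Omega$ be the set of worlds over a finite propositional signature. A world *verifies* $(B|A)$ if it satisfies $AB$, and *falsifies* it if it satisfies $A\overline B$. For $\kappa:\Omega\to\mathbb R_{\ge0}$, put $\kappa(A)=\min\{\kappa(\omega)\mid\omega\models A\}$, where $\min\emptyset=\infty$. Then $\kappa$ *accepts* $(B|A)$ if $\kappa(AB)<\kappa(A\overline B)$.

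A *belief base* is a finite set $\Delta=\{\delta_1,\dots,\delta_n\}$ of conditionals. It is *consistent* if some $\kappa:\Omega\to\mathbb N$ attaining the value $0$ accepts all its members. All belief bases in our results are assumed to be consistent. We identify $\delta_i$ with its index $i$ when convenient.

For a vector $\eta=(\eta_1,\dots,\eta_n)$ and $\Gamma\subseteq\Delta$, let $\eta(\Gamma)=\sum_{i\in\Gamma}\eta_i$. We write $\eta|_\Gamma$ for the projection to $\Gamma$, and $\eta^\Gamma$ for the vector obtained by setting all entries outside $\Gamma$ to $0$. The $i$-th unit vector is $e_i$.

## 3. c-Representations, Constraint Splitting and Solution Splitting

For $\eta\in\mathbb N^n$, let $\kappa_\eta(\omega)$ be the sum of the $\eta_i$ over all $\delta_i$ falsified by $\omega$. If $\kappa_\eta$ accepts $\Delta$, it is a *c-representation* of $\Delta$.

A pair $\langle\mathcal V,\mathcal F\rangle_i$ of families of subsets of $\Delta\setminus\{\delta_i\}$ stands for the constraint
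$$\eta_i+\min_{F\in\mathcal F}\eta(F)\;>\;\min_{V\in\mathcal V}\eta(V).\tag{1}$$
Its *scope* is the union of all sets in $\mathcal V$ and $\mathcal F$. Two constraints are *equivalent* if the same vectors in $\mathbb N^n$ satisfy them.

For each world verifying $\delta_i$, take the set of conditionals that it falsifies. These *verification sets* form the family $\mathcal V_i$. Likewise, for each world falsifying $\delta_i$, take the set of other conditionals that it falsifies. These sets form $\mathcal F_i$. The constraint $C_i=\langle\mathcal V_i,\mathcal F_i\rangle_i$ says that $\kappa_\eta$ accepts $\delta_i$. We put $CSP(\Delta)=\{C_1,\dots,C_n\}$ and denote its set of solutions in $\mathbb N^n$ by $Sol(\Delta)$.

**Definition 1 (reduction, spcr).** A *reduction* of $CSP(\Delta)$ replaces each $C_i$ by a constraint $C_i'=\langle\mathcal V_i',\mathcal F_i'\rangle_i$. It is *solution-preserving* if the new system has the solution set $Sol(\Delta)$. An *spcr* assigns a solution-preserving reduction to every belief base.

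The standard reductions use the following rules; see [2, 1] and [10, Figure 1].

- **R1, R2.** Delete from $\mathcal V$ (for R2, from $\mathcal F$) a proper superset of another member.
- **R3.** Remove from all sets a conditional that occurs in every set of both families.
- **R4.** If $\mathcal V=\mathcal F$, replace both by $\{\emptyset\}$.
- **R5.** Replace $\langle\{S_1\mathbin{\dot\cup}T,\dots,S_p\mathbin{\dot\cup}T\},\{S_1\mathbin{\dot\cup}T',\dots,S_p\mathbin{\dot\cup}T'\}\rangle_i$ by $\langle\{T\},\{T'\}\rangle_i$.
- **R6.** For $i\ne j$, replace $\langle\mathcal D\mathbin{\dot\cup}\{\{\delta_j\}\},\{\emptyset\}\rangle_i$ and $\langle\mathcal D\mathbin{\dot\cup}\{\{\delta_i\}\},\{\emptyset\}\rangle_j$ by $\langle\mathcal D,\{\emptyset\}\rangle_i$ and $\langle\mathcal D,\{\emptyset\}\rangle_j$. We then call $\delta_i$ and $\delta_j$ *partners*.

The definition of an spcr in [10] has two further requirements for each family. Every new set must lie in an old set, and every old set must contain a new set. We call such reductions *strict*. Definition 1 omits these requirements because R6 can violate the second one, as Example 1 will show.

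**Definition 2 (safe cover [11], solution splitting [10]).** A *cover* of $\Delta$ is a family $\{\Delta_1,\dots,\Delta_m\}$ of subbases with union $\Delta$. It is a *safe cover* with respect to a reduction if $\delta_i\in\Delta_k$ implies that $\Delta_k$ contains the scope of $C_i'$. It is a *solution splitting* if
$$Sol(\Delta)=\{\eta\in\mathbb N^n\mid \eta|_{\Delta_k}\in Sol(\Delta_k)\text{ for }k=1,\dots,m\}.$$

For $m=2$, solution splittings are the safe conditional c-solution splittings of [10]. A safe cover that is a partition is a *constraint splitting* [1]. The subbases of a *fully localized conditional constraint splitting* are by definition closed under dependency, so they form a safe cover [10, Section 7]. We need no other property of these splittings and therefore work with arbitrary safe covers.

**Example 1.** Let $\Delta^b=\{\delta_1{:}\,(f|b),\ \delta_2{:}\,(\overline f|p),\ \delta_3{:}\,(b|p),\ \delta_4{:}\,(w|b)\}$, as in [10]. After R1 and R2, the constraints are
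$$\eta_1>0,\qquad\eta_2>\min\{\eta_1,\eta_3\},\qquad\eta_3>\min\{\eta_1,\eta_2\},\qquad\eta_4>0.$$
R6 turns the middle two into $\eta_2>\eta_1$ and $\eta_3>\eta_1$. This is not strict, since the verification set $\{\delta_3\}$ of $\delta_2$ contains no remaining set. Both $\{\{\delta_1,\delta_2\},\{\delta_1,\delta_3,\delta_4\}\}$ and $\{\{\delta_1,\delta_2,\delta_3\},\{\delta_1,\delta_4\}\}$ are now safe covers.

For $\delta_i\in\Gamma\subseteq\Delta$, let $C_i^\Gamma$ be the *local constraint* of $\delta_i$ in $CSP(\Gamma)$. The first lemma restates the lemma on constraint restriction in [10, Section 6].

**Lemma 1.** *A vector $\eta$ satisfies $C_i^\Gamma$ if and only if $\eta^\Gamma$ satisfies $C_i$.*

*Proof.* A world that contributes the set $S$ to $C_i$ contributes $S\cap\Gamma$ to $C_i^\Gamma$, and $\eta(S\cap\Gamma)=\eta^\Gamma(S)$. ∎

Call a positive real vector $\zeta$ *layered* if for every $i$ there is $V\in\mathcal V_i$ with $\zeta_i>\zeta(V)$. Layered vectors satisfy all $C_i$. The usual argument for the existence of c-representations gives the next lemma.

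**Lemma 2.** *Let $\kappa:\Omega\to\mathbb R_{\ge0}$ accept $\Delta$. Let $\omega_i$ be $\kappa$-minimal among the worlds verifying $\delta_i$, and let $V_i$ be its verification set. Then there is a positive integer vector $\zeta$ with $\zeta_i>\zeta(V_i)$ for all $i$.*

*Proof.* If $\delta_j\in V_i$, then $\omega_i$ falsifies $\delta_j$, so $\kappa(\omega_j)<\kappa(\omega_i)$. Hence we can define $\zeta_i=1+\zeta(V_i)$ in order of increasing $\kappa(\omega_i)$. ∎

We call $\Delta$ *monotone* if each conditional can be falsified without falsifying another, that is, if $\emptyset\in\mathcal F_i$ for all $i$. Its constraints are then equivalent to $\eta_i>\min_{V\in\mathcal V_i}\eta(V)$. Such bases can be specified directly by their constraints.

**Lemma 3.** *For $i=1,\dots,n$, let $\mathcal W_i$ be a family of subsets of $\{1,\dots,n\}\setminus\{i\}$. Suppose the system $\eta_i>\min_{W\in\mathcal W_i}\eta(W)$ is solvable. Then there is a consistent monotone base with $\mathcal V_i=\mathcal W_i$ for all $i$. The base and its constraint system can be computed in polynomial time.*

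*Proof.* Reserve one world for each pair $(i,W)$ with $W\in\mathcal W_i$. It is to verify only $\delta_i$ and falsify exactly $W$. Reserve one world for each $i$, which is to falsify only $\delta_i$ and verify nothing. Logarithmically many atoms provide these worlds and at least one more.

Let $B_i$ be the disjunction of the worlds that are to verify $\delta_i$, and $A_i$ the disjunction of those that are to verify or falsify it. The conditionals $(B_i|A_i)$ have the required families. Any solution $\eta$ yields a ranking function $\kappa_\eta$ accepting them. ∎

## 4. Signed Dependencies

### 4.1. Positive and Negative Dependencies

Leaving a conditional out of a subbase can make a local constraint too weak or too strong. A constraint that is too weak is harmless if another subbase enforces the correct one. No other subbase can compensate for a constraint that is too strong. We therefore record the two effects separately.

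**Definition 3 (signed dependencies).** For $j\ne i$, write $\eta^{-j}=\eta^{\Delta\setminus\{\delta_j\}}$. We put

- $\delta_j\in D^+(i)$ if some $\eta\in\mathbb N^n$ violates $C_i$ while $\eta^{-j}$ satisfies it;
- $\delta_j\in D^-(i)$ if some $\eta\in\mathbb N^n$ satisfies $C_i$ while $\eta^{-j}$ violates it.

Running times below are measured in the size of $CSP(\Delta)$, given by listing its families. This size may be exponential in that of $\Delta$.

**Proposition 4.** *If $\langle\mathcal V,\mathcal F\rangle_i$ is equivalent to $C_i$, then $D^+(i)\subseteq\bigcup\mathcal V$ and $D^-(i)\subseteq\bigcup\mathcal F$. Moreover, $D^+(i)$ and $D^-(i)$ can be computed from $CSP(\Delta)$ in polynomial time.*

*Proof.* Suppose $\delta_j\notin\bigcup\mathcal V$. Setting $\eta_j$ to $0$ leaves the right side of (1) unchanged and does not increase the left side. A violated constraint thus stays violated, so $\delta_j\notin D^+(i)$. The argument for $D^-(i)$ is symmetric.

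Next, $\delta_j\in D^-(i)$ if and only if, for some $V\in\mathcal V_i$ and $F\in\mathcal F_i$, the system
$$\eta\ge0,\qquad \eta_i+\eta(F')\ge\eta(V)+1\ \ (F'\in\mathcal F_i),\qquad \eta_i+\eta^{-j}(F)\le\eta^{-j}(V')\ \ (V'\in\mathcal V_i)$$
has an integer solution. A rational solution can be scaled to an integer one, so one linear program for each pair $(V,F)$ suffices. For $D^+(i)$, exchange $\eta$ and $\eta^{-j}$ in the last two groups of inequalities. ∎

**Lemma 5.** *Let $\delta_i\in\Gamma\subseteq\Delta$. If $D^-(i)\subseteq\Gamma$, then $C_i$ implies $C_i^\Gamma$. If $D^+(i)\subseteq\Gamma$, then $C_i^\Gamma$ implies $C_i$.*

*Proof.* Pass from $\eta$ to $\eta^\Gamma$ by setting the entries outside $\Gamma$ to $0$ one at a time. Under the first hypothesis, each step preserves satisfaction of $C_i$. Under the second, each step preserves violation. Now apply Lemma 1. ∎

### 4.2. Admissible Covers

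**Definition 4 (admissible cover).** A *signed graph* $G$ assigns to each $i\in\{1,\dots,n\}$ two sets $G^+(i),G^-(i)\subseteq\{1,\dots,n\}\setminus\{i\}$. A base *conforms* to $G$ if $D^+(i)\subseteq G^+(i)$ and $D^-(i)\subseteq G^-(i)$ for all $i$. A cover is *$G$-admissible* if, for every $i$,

- **(A1)** every subbase containing $\delta_i$ contains $G^-(i)$, and
- **(A2)** some subbase containing $\delta_i$ contains $G^+(i)$.

A cover of $\Delta$ is *admissible* if this holds for $G=(D^+,D^-)$.

**Theorem 6.** *Let $G$ be a signed graph. A cover of $\{1,\dots,n\}$ is a solution splitting of every base conforming to $G$ if and only if it is $G$-admissible. In particular, every admissible cover of a base is a solution splitting.*

*Proof.* "⇐": By (A1) and Lemma 5, a global solution satisfies all local constraints. By (A2) and Lemma 5, a vector satisfying all local constraints satisfies every $C_i$.

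"⇒": Suppose that (A1) or (A2) fails for $i$. Use atoms $a_1,\dots,a_n$ and put $\delta_s=(\overline{a_s}|\top)$ for $s\ne i$. In both cases below, the base is consistent and $C_s$ is equivalent to $\eta_s>0$ for $s\neq i$. Conformity to $G$ follows from Proposition 4.

If (A1) fails, some $\Delta_k$ contains $i$ but omits some $j\in G^-(i)$. Let $\delta_i=(\overline{a_i}\vee\overline{a_j}\,|\,\top)$. Then $C_i$ is equivalent to $\eta_i+\eta_j>0$, whereas $C_i^{\Delta_k}$ is equivalent to $\eta_i>0$. The vector with $\eta_i=0$ and all other entries $1$ is a global solution that violates a local constraint.

If (A2) fails, every subbase containing $i$ omits an element of $X=G^+(i)$. Let $\delta_i=(\overline{a_i}\,|\,a_i\vee\bigwedge_{j\in X}a_j)$. Then $C_i$ is equivalent to $\eta_i>\eta(X)$. The vector with $\eta_i=|X|$ and all other entries $1$ satisfies every local constraint but violates $C_i$. ∎

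**Corollary 7.** *Let $H_i$ be the closure of $\{\delta_i\}\cup D^+(i)$ under $D^-$. Then $\{H_1,\dots,H_n\}$ is a solution splitting, computable from $CSP(\Delta)$ in polynomial time. In every admissible cover, each $H_i$ lies within some subbase.*

*Proof.* This cover is admissible by construction, so Theorem 6 and Proposition 4 apply. In any admissible cover, the subbase provided by (A2) for $i$ contains $H_i$ by (A1). ∎

Unlike safe covers, admissible covers need not be transitively closed under positive dependencies. The resulting gain is unbounded.

**Proposition 8.** *For every $n\ge2$, there is a base with $n$ conditionals over $n$ atoms such that*

1. *it has an admissible cover whose subbases have two conditionals and at most three atoms each, and*
2. *every safe cover, with respect to any solution-preserving reduction, has the whole base as a member.*

*Proof.* Let $\delta_1=(\overline{a_1}|\top)$ and $\delta_t=(\overline{a_t}\,|\,a_{t-1}\vee a_t)$ for $2\le t\le n$. A world falsifies $\delta_t$ exactly if it satisfies $a_t$. The constraints are equivalent to $\eta_1>0$ and $\eta_t>\eta_{t-1}$. By Proposition 4, the sets $\{\delta_{t-1},\delta_t\}$ form an admissible cover.

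Now fix a solution-preserving reduction and $t\ge2$. Let $\eta_t=2t-2$ and $\eta_s=2s$ for $s\ne t$. This is not a solution, so it violates some $C_s'$.

Suppose $s\ne t$. Passing to $\eta+e_t-e_s$ does not increase the left side of $C_s'$ and does not decrease its right side. So this vector also violates $C_s'$, although it is a solution. Hence $s=t$.

Since $\eta-e_{t-1}$ is a solution, the scope of $C_t'$ contains $\delta_{t-1}$. A member of a safe cover that contains $\delta_n$ therefore contains all conditionals. ∎

## 5. From Conditional Constraint Splittings to Solution Splittings

### 5.1. The Rules R1–R6

We treat a class of reductions that includes every sequence of applications of R1–R6.

**Definition 5 (elementary reduction).** A reduction is *elementary* if it is obtained by finitely many steps of the following kinds, in any order.

- **(E)** Replace the pair of some $\delta_i$ by a pair that stands for an equivalent constraint.
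- **(S)** In a pair $\langle\mathcal V,\{\emptyset\}\rangle_i$, delete a singleton $\{\delta_j\}$ from $\mathcal V$.

For a given sequence of steps, $P_i$ is the set of all $\delta_j$ deleted from the pair of $\delta_i$ by (S)-steps.

R1–R5 are (E)-steps, since they preserve the difference between the two minima in (1). An application of R6 consists of two (S)-steps.

**Theorem 9.** *For a safe cover $\{\Delta_1,\dots,\Delta_m\}$ with respect to an elementary reduction, the following are equivalent.*

- *(a) The cover is a solution splitting.*
- *(b) The cover is admissible.*
- *(c) For each $i$, the constraint $C_i$ is equivalent to $\eta_i>0$, or some $\Delta_k$ contains $\{\delta_i\}\cup P_i$.*

*Proof.* The constraint before an (S)-step is equivalent to the disjunction of the constraint after it and $\eta_i>\eta_j$. By induction on the number of steps, for all $\eta\in\mathbb N^n$,
$$C_i\iff C_i'\ \vee\bigvee_{j\in P_i}(\eta_i>\eta_j).\tag{2}$$
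If $P_i\ne\emptyset$, let $\langle\mathcal W_i,\{\emptyset\}\rangle_i$ be the pair of $\delta_i$ just before its first (S)-step. Then
$$C_i\iff\eta_i>\min_{W\in\mathcal W_i}\eta(W).\tag{3}$$

We first show that (A1) always holds. If $P_i=\emptyset$, then $C_i$ is equivalent to $C_i'$. By Proposition 4, $D^-(i)$ lies in the scope of $C_i'$, and hence in every subbase containing $\delta_i$. If $P_i\ne\emptyset$, then $D^-(i)=\emptyset$ by (3) and Proposition 4.

(c)⇒(b): It remains to check (A2). If $C_i$ is equivalent to $\eta_i>0$, then $D^+(i)=\emptyset$. Otherwise, take $\Delta_k\supseteq\{\delta_i\}\cup P_i$. This subbase also contains the scope of $C_i'$. By (2), the truth of $C_i$ depends only on the entries in $\Delta_k$, so $D^+(i)\subseteq\Delta_k$.

(b)⇒(a): This follows from Theorem 6.

(a)⇒(c): Suppose (c) fails for $i$. Then $P_i\ne\emptyset$, and $\emptyset\notin\mathcal W_i$ by (3). Take a layered integer vector $\zeta$, which exists by consistency and Lemma 2. Let $\eta$ arise from $\zeta$ by lowering the $i$-th entry to $1$.

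For $s\ne i$, there is $V\in\mathcal V_s$ with $\eta_s=\zeta_s>\zeta(V)\ge\eta(V)$. Thus $\eta$ satisfies $C_s$. By (A1) and Lemma 5, it satisfies all local constraints of $\delta_s$.

Every $\Delta_k$ containing $\delta_i$ omits some $\delta_j\in P_i$. The vector $\eta^{\Delta_k}$ has $i$-th entry $1$ and $j$-th entry $0$, so it satisfies $C_i$ by (2). By Lemma 1, $\eta$ satisfies all local constraints of $\delta_i$ as well.

However, all entries of $\eta$ are at least $1$ and $\emptyset\notin\mathcal W_i$. The minimum in (3) is therefore at least $1=\eta_i$, and $\eta$ violates $C_i$. So the cover is not a solution splitting. ∎

**Corollary 10.** *Consider a fully localized conditional constraint splitting with any number of subbases.*

1. *If the reduction uses only R1–R5, or any other (E)-steps, then the splitting is a solution splitting.*
2. *Suppose the reduction uses R1–R6, with R6 applied only to pairs to which R1 does not apply. Then the splitting is a solution splitting if and only if, for each conditional, some subbase contains it together with all its partners.*

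*Proof.* In the first case, all $P_i$ are empty. In the second, $P_i$ is the set of partners of $\delta_i$. If $P_i\neq\emptyset$, then $\mathcal W_i$ contains a singleton and R1 does not apply to it, so $\emptyset\notin\mathcal W_i$. The all-ones vector then violates (3), so $C_i$ is not equivalent to $\eta_i>0$. Both claims now follow from Theorem 9. ∎

The positive results of [10] for $\{\mathrm{R1},\mathrm{R2}\}$ and for the identity are special cases of part 1 with $m=2$. For other orders of application than the one in part 2, Theorem 9(c) still gives the exact answer.

**Example 2.** In Example 1, the only partners are $\delta_2$ and $\delta_3$. A safe cover of $\Delta^b$ is thus a solution splitting exactly if some subbase contains both. The second cover listed there qualifies. The first, which is the counterexample of [10], does not.

### 5.2. Shrinking Verification Sets

A reduction may also use the other constraints to remove conditionals from within a verification set. Such reductions need not be elementary, but they require no further condition on the cover.

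**Theorem 11.** *For each $i$, let $\langle\mathcal V_i^\circ,\mathcal F_i^\circ\rangle_i$ be equivalent to $C_i$. Consider a solution-preserving reduction such that, for each $i$,*

1. *every member of $\mathcal V_i^\circ$ contains a member of $\mathcal V_i'$, and*
2. *$\mathcal F_i^\circ$ and $\mathcal F_i'$ have the same inclusion-minimal members.*

*Then every safe cover with respect to this reduction is a solution splitting.*

*Proof.* Let $\Gamma$ be a member of the cover and $\delta_i\in\Gamma$. Write $v(\eta)$ and $v'(\eta)$ for the minima over $\mathcal V_i^\circ$ and $\mathcal V_i'$. By condition 2, the minima over $\mathcal F_i^\circ$ and $\mathcal F_i'$ define the same function $f(\eta)$. Since the cover is safe, $f$ and $v'$ depend only on the entries in $\Gamma$.

By Lemma 1, the constraints $C_i$, $C_i^\Gamma$ and $C_i'$ say that $\eta_i+f(\eta)$ exceeds $v(\eta)$, $v(\eta^\Gamma)$ and $v'(\eta)$, respectively. Using condition 1, we get
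$$v(\eta)\ \ge\ v(\eta^\Gamma)\ \ge\ v'(\eta^\Gamma)\ =\ v'(\eta).$$
Thus every global solution satisfies all local constraints, and every vector satisfying all local constraints solves the reduced system. That system has the solution set $Sol(\Delta)$. ∎

**Corollary 12.** *For a monotone base, every safe cover with respect to any strict spcr is a solution splitting.*

*Proof.* Apply Theorem 11 to the original pairs. Strictness gives condition 1. It also gives $\emptyset\in\mathcal F_i'$, because $\emptyset\in\mathcal F_i$. So condition 2 holds too. ∎

**Example 3.** By Lemma 3, there is a monotone base with the constraints
$$\eta_x>0,\qquad\eta_u>\eta_x,\qquad\eta_v>\eta_x,\qquad\eta_y>\min\{\eta_x,\eta_u+\eta_v\}.$$
Shrinking $\{u,v\}$ to $\{u\}$ preserves the solutions. By Theorem 11, $\{\{x,y,u\},\{x,v\}\}$ is a solution splitting. It is not admissible, because $v\in D^+(y)$.

**Example 4.** Corollary 12 fails without monotonicity. Let $\delta_1=(\overline a|\top)$, $\delta_2=(\overline b\,|\,a\vee b)$ and $\delta_3=(\overline c\,|\,a\vee bc)$. After R1 and R2, the constraints are
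$$\eta_1>0,\qquad\eta_2>\eta_1,\qquad\eta_3+\min\{\eta_1,\eta_2\}>\eta_1.$$
Replacing the last pair by $\langle\{\emptyset\},\{\emptyset\}\rangle_3$ is strict and solution-preserving. It makes $\{\{\delta_1,\delta_2\},\{\delta_1,\delta_3\}\}$ a safe cover. But the solution $(1,2,1)$ violates the local constraint $\eta_3>\eta_1$.

### 5.3. Deleting Larger Verification Sets

Theorem 9 and Proposition 4 give a polynomial-time test when singletons are deleted. Unless P = NP, no such test exists for deletions of arbitrary sets.

**Theorem 13.** *Given $CSP(\Delta)$ and a cover, deciding whether the cover is a solution splitting is coNP-complete. Hardness holds for monotone bases and two subbases, under either of the following restrictions.*

1. *The cover is safe with respect to a solution-preserving reduction that applies R2 and then deletes one verification set.*
2. *The cover is a partition.*

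*Proof.* *Membership.* Let $\eta\in\mathbb N^n$ witness that the cover is not a solution splitting. Consider the polyhedron of all $\xi\ge0$ such that, for all $S,T\subseteq\Delta$,
$$\xi(S)=\xi(T)\ \text{ if }\eta(S)=\eta(T),\qquad\xi(S)\ge\xi(T)+1\ \text{ if }\eta(S)>\eta(T).$$
Each of its integer points satisfies the same global and local constraints as $\eta$. The polyhedron contains $\eta$ and lies in the nonnegative orthant, so it has a vertex $\xi$. This vertex solves $B\xi=b$ for a nonsingular $n\times n$ matrix $B$, where $B$ and $b$ have entries in $\{-1,0,1\}$. By Cramer's rule, $|\det B|\,\xi$ is an integer point of the polyhedron with entries at most $n!$. This witness can be checked in polynomial time.

*Hardness.* We reduce from the tautology problem for formulas $\varphi$ in disjunctive normal form over variables $z_1,\dots,z_r$. Let $\mathcal T$ be the family of terms of $\varphi$, viewed as sets of literals. Use one conditional for each literal, and further conditionals $c_1,\dots,c_r,x,q,y$. Put $K=\{c_1,\dots,c_r\}$ and $\tau(\eta)=\min_{T\in\mathcal T}\eta(T)$. Consider the system
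$$\eta_{z_l}>0,\qquad\eta_{\overline{z_l}}>0,\qquad\eta_{c_l}>\min\{\eta_{z_l},\eta_{\overline{z_l}}\}\qquad(1\le l\le r),$$
$$\eta_x>0,\qquad\eta_q>\eta_x,\qquad\eta_y>\min\{\tau(\eta),\ \eta_x,\ \eta(K)+\eta_q\}.$$
It can be solved in the order written, so Lemma 3 provides a base $\Delta$ for it.

Since $\eta_q>\eta_x$, deleting the verification set $K\cup\{q\}$ preserves the solutions. After R2 and this deletion, $\{\Delta\setminus\{q\},\{x,q\}\}$ is a safe cover. All its local constraints are equivalent to the global ones, except possibly that of $y$, which reads
$$\eta_y>\min\{\tau(\eta),\ \eta_x,\ \eta(K)\}.$$

Suppose $\varphi$ is a tautology, and let $\eta$ satisfy the constraints of $c_1,\dots,c_r$. Let $X$ contain, for each $l$, one of the literals $z_l,\overline{z_l}$ with the least impact. Some term lies in $X$, so $\tau(\eta)\le\eta(X)<\eta(K)$. Hence the global and local constraints of $y$ agree at $\eta$, and the cover is a solution splitting.

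Otherwise, let $X$ be the set of literals made true by an assignment falsifying $\varphi$, and put $M=2r+1$. Give impact $1$ to the literals in $X$ and impact $2$ to each $c_l$. Give impact $M$ to the other literals and to $x$ and $y$, and impact $M+1$ to $q$. All local constraints hold, since $\eta(K)=2r<M$. Every term has a literal outside $X$, so $\tau(\eta)\ge M$, and the global constraint of $y$ fails.

For the second restriction, omit $x$ everywhere, give $q$ the constraint $\eta_q>0$, and use the partition $\{\Delta\setminus\{q\},\{q\}\}$. The same two arguments apply. ∎

## 6. Disjoint Solution Splittings

Finally, we ask whether some spcr, however expensive, produces exactly the solution splittings. Call $\Delta$ *irredundant* if no solution has a zero entry. Equivalently, no $\delta_i$ is accepted by a c-representation of $\Delta\setminus\{\delta_i\}$. Every monotone base is irredundant.

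Let $S(\Delta)$ be the set of nonnegative real vectors satisfying $CSP(\Delta)$. We use the following standard fact. A Boolean combination of homogeneous linear inequalities with integer coefficients has a nonnegative real solution if and only if it has a nonnegative integer solution.

**Lemma 14.** *For every consistent $\Delta$, the cone $S(\Delta)$ is path-connected.*

*Proof.* Let $\eta\in S(\Delta)$. Apply Lemma 2 to $\kappa_\eta$ to obtain sets $V_i$ and a layered vector $\zeta$. Each $V_i$ minimizes $\eta(V)$ over $\mathcal V_i$. For $t\ge0$, the vector $\xi=\eta+t\zeta$ therefore satisfies
$$\xi(V_i)\ <\ \eta_i+\min_{F\in\mathcal F_i}\eta(F)+t\zeta_i\ \le\ \xi_i+\min_{F\in\mathcal F_i}\xi(F).$$
So $\xi\in S(\Delta)$. After rescaling, this shows that the segment from $\eta$ to $\zeta$ lies in $S(\Delta)$.

It remains to connect two layered vectors $\zeta$ and $\zeta'$. Positive multiples of layered vectors are layered. So is the componentwise minimum of two layered vectors: for each $i$, use the verification set of the vector with the smaller $i$-th entry. Hence $t\mapsto\min(\zeta,t\zeta')$, for $t>0$, is a path in $S(\Delta)$. It equals $\zeta$ for large $t$ and $t\zeta'$ for small $t$, and $t\zeta'$ is joined to $\zeta'$ by scaling. ∎

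**Theorem 15.** *Let $\Delta$ be irredundant. For a partition $\{\Delta_1,\dots,\Delta_m\}$ of $\Delta$, the following are equivalent.*

- *(a) It is a solution splitting.*
- *(b) It is a constraint splitting with respect to some solution-preserving reduction.*
- *(c) $Sol(\Delta)=X_1\times\dots\times X_m$ for some sets $X_k\subseteq\mathbb N^{\Delta_k}$.*

*There is a unique finest such partition. Moreover, there is one strict spcr whose constraint splittings are exactly the disjoint solution splittings, on every irredundant base.*

*Proof.* (a)⇒(b): Replace each $C_i$ by the local constraint for its block. This reduction is strict, and it is solution-preserving by (a).

(b)⇒(c): The reduced system consists of $m$ systems with disjoint variables.

(c)⇒(a): We may assume $m\geq2$. Fix a block $\Gamma$. Condition (c) implies that $Sol(\Delta)$ is closed under combining the $\Gamma$-part of one solution with the remaining part of another. By the fact above, this closure property and the absence of zero entries carry over to $S(\Delta)$. Thus $S(\Delta)=P\times Q$, where $P$ and $Q$ are nonempty open cones of positive vectors over $\Gamma$ and $\Delta\setminus\Gamma$. It suffices to show that $P=S(\Gamma)$.

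Let $\mu_i(\eta)$ be the left side minus the right side of $C_i$. It is finite, because a conditional that cannot be falsified could be given impact $0$. It is also continuous, and $\mu_i(\eta-\varepsilon e_i)=\mu_i(\eta)-\varepsilon$. As in Lemma 1,
$$S(\Gamma)=\{p\ge0\mid\mu_i(p,0)>0\text{ for all }i\in\Gamma\}.$$

First, $P\subseteq S(\Gamma)$. Let $p\in P$, $q\in Q$ and $i\in\Gamma$, and choose $\varepsilon>0$ with $p-\varepsilon e_i\in P$. For all $t>0$, we have $(p-\varepsilon e_i,tq)\in S(\Delta)$, so $\mu_i(p,tq)>\varepsilon$. Letting $t\to0$ gives $\mu_i(p,0)\ge\varepsilon>0$.

Second, $P$ is closed in $S(\Gamma)$. Let $p\in S(\Gamma)$ be a limit of points of $P$. For $q\in Q$ and $j\notin\Gamma$, choose $\varepsilon>0$ with $q-\varepsilon e_j\in Q$. Then $\mu_j(p',q)>\varepsilon$ for all $p'\in P$, so $\mu_j(p,q)>0$. Now fix $q\in Q$. For small $t>0$, continuity gives $\mu_i(p,tq)>0$ for all $i\in\Gamma$. Since $tq\in Q$, the constraints outside $\Gamma$ hold at $(p,tq)$ as well. Hence $(p,tq)\in S(\Delta)$ and $p\in P$.

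So $P$ is nonempty, open and closed in $S(\Gamma)$. Lemma 14, applied to $\Gamma$, gives $P=S(\Gamma)$.

For the remaining claims, consider all $\Gamma\subseteq\Delta$ with the closure property used above. They are closed under complement. They are also closed under intersection, by combining twice with the same second solution. They therefore form a Boolean algebra, whose atoms are the unique finest partition satisfying (c).

On irredundant bases, use the reduction from (a)⇒(b) for this finest partition, and leave all other bases unreduced. Every disjoint solution splitting is coarser than the finest one, so it is a constraint splitting for this spcr. The converse is (b)⇒(a). ∎

The next two examples show that both hypotheses are needed.

**Example 5.** Let $\delta_1=(a|\top)$, $\delta_2=(b|\top)$ and $\delta_3=(a\vee b\,|\,\top)$. The solutions are the vectors with $\eta_1,\eta_2>0$, so this base is not irredundant. Both $\{\{\delta_1,\delta_3\},\{\delta_2\}\}$ and $\{\{\delta_2,\delta_3\},\{\delta_1\}\}$ are solution splittings. Their common refinement is not, since it requires $\eta_3>0$.

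**Example 6.** The base of Example 3 is irredundant. It has the overlapping solution splittings $\{\{x,y,u\},\{x,v\}\}$ and, by symmetry, $\{\{x,y,v\},\{x,u\}\}$. Suppose both are safe covers for one reduction. Taking an intersection and a union shows that $\{\{x,y\},\{x,u,v\}\}$ is a safe cover too. It is not a solution splitting, since its local constraint for $y$ is only $\eta_y>0$. Thus no spcr has exactly the solution splittings as its safe covers.

## 7. Related Work

The closest work is [10]. It supplies the conditional splitting notions, the theorem for R1 and R2, the counterexample involving R6, and the observation behind Lemma 1. Its proof matches rewriting steps in the global and local systems. Comparing the meaning of the constraints instead is what allows us to handle all the rules and to obtain necessary conditions.

Safe covers are due to Wilhelm and Kern-Isberner [11]. Kern-Isberner et al. [7] decompose belief bases over hypertrees of subsignatures; as reported in [10], their safe decompositions yield safe covers. Proposition 8 exhibits a limit of safe covers that no choice of reduction removes.

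For disjoint subbases, the passage from constraint splittings to solution splittings goes back to Beierle, Haldimann and Kern-Isberner [1]; see also [13]. Theorem 15 adds, for irredundant bases, that any product decomposition suffices and that a finest one exists. The latter is an analogue of Parikh's finest splitting theorem for propositional theories [9].

Three ideas used here have precedents elsewhere. Distinguishing dependencies by sign is familiar from splitting theorems for logic programs [3], which extend the original theorem of [8]. The form of Theorem 6, which quantifies over all instances conforming to a graph, follows the soundness and completeness of d-separation [4]. Layered vectors disregard the falsification sets, in the same spirit as core c-representations [12].

## 8. Conclusion and Future Work

We have determined which fully localized splittings with respect to R1–R6 are solution splittings, for any number of subbases. Rules that replace a constraint by an equivalent one are always harmless, and so is solution-preserving shrinking of verification sets. Deleting singletons is governed by an exact polynomial-time test, while deleting arbitrary sets leads to a coNP-complete problem. Signed dependencies also certify splittings that no safe cover provides.

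Our polynomial bounds presuppose the global constraint system. Theorem 6 only needs a signed graph that contains the true dependencies, so a natural next step is to read such graphs off the formulas directly. Weakly consistent belief bases also remain to be treated.
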